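# A Logarithmic Dimension Barrier for Gated Bilevel Learning with Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-level network estimation recovers edges between variables together with edges between known groups of variables. NNBLNet, due to Fan, Yang, Ma and Wu, does this through node-wise ReLU regressions that share one penalized gate per pair of groups. Its guarantee assumes small networks and $p=o(\log n)$ variables. We show that this dimension condition has the right order once the networks are wide. We study global minimizers with unconstrained gates and 1-Lipschitz hidden maps, on an explicit binary distribution whose edges are disjoint and of constant strength. With high probability, a network architecture with $O(n\log n)$ hidden parameters finds at most a fraction $C((\log n)/p)^{1/4}$ of the true edges, simultaneously for all tuning parameters. Suitably tuned, the same architecture recovers both levels when $p\le(1-\eta)\log_2 n$. Its sample complexity is therefore $\exp(\Theta(p))$, although removing the gates restores consistency whenever $\log p=o(n)$. On the same distribution, every architecture fails once $p\ge Cn$, and this exponent is optimal over architectures and tunings.

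## 1 Introduction

Variables in genetics and social science often come with group labels, such as pathways or research fields. A network estimate can then describe both which variables interact and which groups interact. A common way to select at both levels is to write each coefficient as a group factor times an individual factor, and to penalize both [12, 7].

Fan, Yang, Ma and Wu [6] bring this idea to nonlinear network estimation. Their estimator, NNBLNet, regresses each of $p$ variables on the others with a ReLU network. All connections between two groups pass through a shared gate. Their consistency theorem assumes $p=o(\log n)$, together with $SD\log S=O(n^{1/4})$ for networks of size $S$ and depth $D$.

The dimension condition looks like an artifact of the proof, since bounded-degree Markov random fields with nondegenerate edges can be learned from $O(\log p)$ observations [4]. We show that the gates create a real obstruction. If $m$ nodes memorize their responses through one gate, their total penalty grows only as $\sqrt m$. True edges that each need their own gate receive no such discount. Beyond a certain dimension, the estimator therefore discards most of those edges. Our contributions, for global minimizers with unconstrained gates and 1-Lipschitz hidden maps, are:

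- **Edge Budget:** For binary data, we bound the number of edges that can be selected through distinct gates in terms of the cost of memorization. The bound is deterministic and free of tuning parameters.
- **Matching Dimension Thresholds:** On an explicit binary distribution, a wide architecture succeeds for $p\le(1-\eta)\log_2n$ and fails for $p\ge C\log n$. Every architecture fails for $p\ge Cn$, while the affine one can reach $p=n^a$ for any $a<1$.
- **Loss of High-level Edges:** In a binary example with equal groups, wide networks miss almost all group-level edges when $\log^2n\ll p\le n$.
- **Separation from Flat Selection:** On the first distribution, the same procedure without gates succeeds whenever $\log p=o(n)$.

Wide networks exceed the size condition of [6]. Our results therefore limit extensions of that theorem and do not contradict it.

### 1.1 Notation

We observe $n\ge2$ independent copies $x_1,\dots,x_n$ of a random vector $X\in[0,1]^p$. The variables are partitioned into groups $G_1,\dots,G_L$, and $C_j$ is the group of variable $j$. Put $h_j=\mathbb E[X_j\mid X_{-j}]$, and let $\mathcal A_j$ be the set of variables on which $h_j$ depends. The risks are
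$$R_j(f)=\mathbb E\,(X_j-f(X_{-j}))^2,\qquad R_{nj}(f)=\frac1n\sum_{i=1}^n(x_{ij}-f(x_{i,-j}))^2.$$
We write $\varrho(z)=\max(z,0)$ and $\operatorname{clip}(z)=\varrho(z)-\varrho(z-1)$. Unmarked norms are Euclidean. Throughout, $r=\lceil24\log n\rceil$.

## 2 The Gated Bi-level Estimator (NNBLNet)

An *architecture* specifies an input width $w\ge1$ and the widths of zero or more fully connected ReLU layers, followed by an affine output. Let $\mathcal G$ consist of the 1-Lipschitz functions $\mathbb R^w\to\mathbb R$ that it computes, together with their pointwise limits. Node $j$ uses
$$f_j(x_{-j})=\operatorname{clip}\Big(g_j\Big(\sum_{k\ne j}W_{jk}x_k\Big)\Big),\qquad W_{jk}=\theta_{C_jC_k}\Gamma_{jk}. \tag{1}$$
Here $g_j\in\mathcal G$, the *columns* $\Gamma_{jk}$ lie in $\mathbb R^w$, and the *gates* $\theta_{ll'}=\theta_{l'l}$ are real, with $\theta_{ll}=1$.

Some bound on the hidden maps is needed, since otherwise rescaling removes the penalty. Any other Lipschitz constant can be absorbed into the columns and the tuning parameters.

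For positive $\lambda_1,\lambda_2,\zeta_1,\zeta_2,\gamma$, the two stages of [6] minimize
$$\sum_jR_{nj}(f_j)+\lambda_1\sum_{l<l'}|\theta_{ll'}|+\lambda_2\sum_{j\ne k}\|\Gamma_{jk}\|, \tag{2}$$
$$\sum_jR_{nj}(f_j)+\zeta_1\sum_{l<l'}\frac{|\theta_{ll'}|}{|\hat\theta_{ll'}|^\gamma}+\zeta_2\sum_{j\ne k}\frac{\|\Gamma_{jk}\|}{\|\hat\Gamma_{jk}\|^\gamma}. \tag{3}$$
Hats denote a minimizer of (2), and tildes a minimizer of (3). As usual, a parameter that vanishes in the first stage is held at zero in the second.

Including limits in $\mathcal G$ ensures that minimizers exist, by coercivity and the Arzelà–Ascoli theorem. A minimizer among actual networks remains a minimizer over $\mathcal G$. All our results concern every global minimizer.

The low-level edge $\{j,k\}$ is *selected* if $\tilde W_{jk}\ne0$ or $\tilde W_{kj}\neq0$. The high-level edge $\{l,l'\}$ is selected if $\tilde\theta_{ll'}\ne0$. *Recall* is the fraction of true edges selected. Recovery is *exact* if $\tilde W_{jk}\ne0$ precisely when $k\in\mathcal A_j$, and the selected pairs of groups are precisely those joined by a true edge.

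## 3 Statistical Properties

### 3.1 Edge Budget

**Definition 3.1.** A set $T$ of variables is a *$Q$-dictionary* if, for every $y\in[0,1]^n$, there are $g\in\mathcal G$ and vectors $(W_k)_{k\in T}$ such that
$$\sum_{k\in T}\|W_k\|\le Q,\qquad \operatorname{clip}\Big(g\Big(\sum_{k\in T}W_kx_{ik}\Big)\Big)=y_i\quad\text{for all }i.$$
A set of edges is *scattered* if they are vertex-disjoint, each joins two different groups, and no two join the same pair of groups.

**Theorem 3.2** (Edge Budget). *Let the data be binary and $Q\ge1$. For every architecture and all tuning parameters:*

1. *If two different groups each contain a $Q$-dictionary, every scattered set of selected edges has at most $2\sqrt{QLp}$ elements.*
2. *Suppose the $L\ge2$ groups have equal size, each contains two disjoint $Q$-dictionaries, and every variable has sample mean in $[1/5,4/5]$. Then at most $10\,QL^{3/2}$ high-level edges are selected.*

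With $\mu=\sqrt{\lambda_1\lambda_2}$, the first part follows from two estimates. Memorizing the whole data set costs at most $2\mu\sqrt{QLp}$. Each selected edge in a scattered set costs at least $\mu$, however small its weight. The factor $\mu$ cancels, so the conclusion also covers tuning by cross-validation or by an oracle.

### 3.2 Failure of Bi-level Selection

Define a law $M_K$ on $K$ groups of $K-1$ variables. For each pair of groups, draw two fair bits that agree with probability $3/4$, and place one in each group. Different pairs are independent. The true edges are then scattered, and $h_j=1/4+X_k/2$, where $k$ is the partner of $j$.

For $p\ge450$, define $P_p$ by taking $M_K$ with $K=\lfloor\sqrt{p/2}\rfloor$ and adding independent fair bits until there are $p$ variables. The added bits are split as evenly as possible into two further groups.

Call an architecture *wide* if $w\ge r$ and it has at least two ReLU layers, the first with at least $4r$ units and the second with at least $n$. The *minimal wide* architecture has exactly these sizes, and hence $O(n\log n)$ hidden parameters.

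**Theorem 3.3** (Vanishing Recall). *Each bound holds simultaneously for all tuning parameters.*

1. *Under $P_p$, a wide architecture has low-level recall at most $29(r/p)^{1/4}$, with probability at least $1-1/n$.*
2. *Under $P_p$, any architecture has low-level recall at most $C(n/p)^{1/4}$, with probability at least $1-4e^{-n}$. Here $C$ is absolute.*
3. *Under $M_L$ with $p=L(L-1)\le n$, a wide architecture has high-level recall at most $320(r^2/p)^{1/4}$, with probability $1-O(n^{-1/2})$.*

### 3.3 Bi-level Selection Consistency

The converse holds over a class that includes nonlinear regression functions and arbitrary groupings.

**Assumption 3.4.** *The law has full support on $\{0,1\}^p$. For fixed $s\ge1$ and $\delta,\kappa>0$, every $h_j$ takes values in $[\delta,1-\delta]$ and $|\mathcal A_j|\le s$. For each $k\in\mathcal A_j$, flipping coordinate $k$ changes $h_j$ by at least $\kappa$ at some point.*

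The law $P_p$ satisfies this with $(s,\delta,\kappa)=(1,1/4,1/2)$. Let $d$ be the pseudo-dimension of the class (1), restricted to binary inputs.

**Theorem 3.5** (Exact Recovery). *Under Assumption 3.4, fix $\gamma>0$. There is $C=C(s,\delta,\kappa,\gamma)$ such that suitable deterministic tuning gives exact recovery with probability at least $1-1/n$ in either of the following cases.*

1. *The architecture has $w\ge s$ and at least $2s$ ReLU layers, each of width at least $2\cdot4^s$, and $n\ge Cp^{6+6/\gamma}d\log n$.*
2. *Every $h_j$ is affine, the architecture has $w=1$ and no ReLU layer, and $n\ge Cp^{1+4/\gamma}\log n$.*

For a fixed hidden architecture, $d=O(p\log p)$ by the $O(SD\log S)$ bound of [3]. Part 1 then allows $p=n^a$ for any $a<1/(7+6/\gamma)$. For every architecture, $d\le2^{p-1}$, the size of the input space. Combining Theorems 3.3 and 3.5 gives the main conclusion.

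**Corollary 3.6** (Dimension Thresholds). *Consider $P_p$ as $n\to\infty$.*

1. *With the minimal wide architecture, suitable tuning gives exact recovery with probability tending to one if $p\le(1-\eta)\log_2n$ for fixed $\eta>0$. If $p\ge C\log n$, the probability that any tuning gives exact recovery tends to zero.*
2. *For every architecture, that probability tends to zero if $p\ge Cn$. For each $a<1$, the affine architecture with $\gamma>4a/(1-a)$ and suitable tuning succeeds when $p\le n^a$.*

Thus enlarging the hidden layers from constant size to $O(n\log n)$ parameters reduces the attainable dimension from polynomial to logarithmic.

## 4 Ablation Study

To isolate the role of the gates, fix all of them at one and drop their penalties. This gives a flat two-stage estimator.

**Proposition 4.1.** *Under $P_p$, use the flat estimator with any sequence of architectures, fixed $\gamma>0$, $\lambda_2=1/8$ and $\zeta_2=4^{-\gamma}/8$. If $\log p=o(n)$, it selects exactly the true low-level edges with probability tending to one.*

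The high-level graph can then be read off from the group labels. With the same data and the same wide networks, adding gates changes the sample requirement from $n\gg\log p$ to $n=\exp(\Theta(p))$.

## 5 Discussion

A shared gate lets weak signals support one another, and it does the same for fitted noise. A single node can memorize $n$ responses at input cost $O(\sqrt{\log n})$. Under a constant flat penalty this is too expensive. A gate shared by about $\sqrt{\log n}$ nodes makes it competitive with true edges. Since the correlated groups of $P_p$ have size of order $\sqrt p$, the transition occurs at $p\asymp\log n$.

### 5.1 Limitation

Our constants are large, so the bounds say nothing about the experiments in [6]. We analyze global minimizers of (2) and (3). A local algorithm may behave differently, as may one that adds a tolerance to the denominators in (3).

The lower bounds use gates as large as $\sqrt{\lambda_2Qp/\lambda_1}$, and do not cover a smaller cap on the gates. The results for all tunings concern binary data. Appendix A.2 treats continuous data, with bounds that depend on the tuning. We do not determine the exact exponent for small nonlinear architectures, or the exact threshold for high-level recovery alone.

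### 5.2 Broader Impact

In bi-level analyses with many sparsely connected groups, a missing edge can result from the penalty even when the signal is strong. Comparing the gated fit with a flat fit is a simple check for this effect.

# A Appendix / Supplemental Material

## A.1 Related Works

Zhou and Zhu [12] showed that minimizing over a penalized group factor produces the square root of an $\ell_1$ norm, a group bridge penalty [8]. We use that calculation in Lemma A.3. For their adaptive estimator in parametric regression, they proved that a sparse, consistent local optimum exists when $p^4/n\to0$. Guo et al. [7] used the factorization for graphical models. These are positive results for models with linear predictors.

Dinh and Ho [5] proved selection consistency of the flat two-stage estimator for a fixed analytic network, and [6] follows their approach. Our last step in Theorem 3.5 uses their column-deletion argument. Restricting to binary inputs lets us avoid their Łojasiewicz inequality.

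Lower bounds for particular penalized estimators are known in sparse linear regression. For example, [11] exhibits bad local optima of coordinate-separable penalties. Our obstruction concerns global optima and comes from coupling between regressions. We know of no earlier dimension lower bound for gated neural selection.

Several tools below are borrowed: interpolation by disjoint bumps, as in [13], max–min constructions of Lipschitz functions, as in [1], and Maurey's sampling argument [9].

## A.2 Extension to Continuous Variables

**Proposition A.1.** *Suppose every data entry is within $\xi\le1/2$ of $\{0,1\}$, and two different groups contain $Q$-dictionaries. With $\mu=\sqrt{\lambda_1\lambda_2}$, every scattered set of selected edges has size at most*
$$\frac{2\mu\sqrt{QLp}}{\max(\mu-\xi,\ \mu^{4/3})}.$$
*Suppose in addition that $p\ge4r$ and the architecture is wide, with at least $2nr$ units in its first ReLU layer. Then each of the following holds with probability at least $1-1/n$.*

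1. *Let $X=(1-\xi)B+\xi U$, where $B\sim P_p$, $U$ is independent and uniform on $[0,1]^p$, and $0<\xi\le1/4$. Low-level recall is at most $80(r/p)^{1/4}$ for all tunings with $\mu\ge2\xi$.*
2. *Take any law with the groups and graph of $P_p$ whose two added groups consist of independent uniform variables. Low-level recall is at most $49\mu^{-1/3}(r/p)^{1/4}$.*

In part 1, the law has a density and $\xi$ may be arbitrarily small. At the rate $\mu\asymp n^{-1/8}$ recommended in [6], part 2 gives vanishing recall for $p\gg n^{1/6}\log n$.

## A.3 Proof of Statistical Properties

Write $\mu=\sqrt{\lambda_1\lambda_2}$ and
$$V_j=R_{nj}(\hat f_j)+\lambda_2\sum_k\|\hat\Gamma_{jk}\|,\qquad F=\sum_jV_j+\lambda_1\sum_{l<l'}|\hat\theta_{ll'}|.$$
Thus $F$ is the minimum of (2). With the gates held fixed, the parameters of node $j$ minimize $V_j$.

### A.3.1 Supporting Lemmas

**Lemma A.2.** *Suppose every $x_{ij}$ is within $\xi\le1/2$ of $\{0,1\}$. If $\hat\Gamma_{jk}\ne0$, then*
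$$\lambda_2\le2|\hat\theta_{C_jC_k}|\min\big(\sqrt{V_j},\ 2V_j+2\xi\big).$$

*Proof.* Let $a_i=|x_{ij}-\hat f_j(x_{i,-j})|$, and let $\rho$ be the mean of the $a_i$.

Multiplying $\hat\Gamma_{jk}$ by $1-t$ moves each fitted value by at most $t\|\hat W_{jk}\|$. The loss rises by at most $2\rho t\|\hat W_{jk}\|+O(t^2)$, while the penalty falls by $t\lambda_2\|\hat\Gamma_{jk}\|$. Letting $t\downarrow0$ gives $\lambda_2\le2|\hat\theta_{C_jC_k}|\rho$. Cauchy–Schwarz gives $\rho\le\sqrt{V_j}$.

For the other bound, multiply all columns of node $j$ by $1+t$, and replace $\hat g_j$ by
$$u\mapsto(1+t)\,\hat g_j\big(u/(1+t)\big)-t/2.$$
In a ReLU network this changes only the biases, and it preserves the Lipschitz constant. The new map is therefore in $\mathcal G$. An unclipped output $z$ becomes $z+t(z-1/2)$.

We claim that the right derivative of $a_i^2$ at $t=0$ is at most $2a_i^2-a_i+2\xi$. By symmetry, assume $y=x_{ij}\ge1-\xi$.

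- If $z\ge1$, the derivative is zero and $a_i\le\xi$.
- If $z\le0$, the derivative is zero and $a_i\ge1/2$.
- If $0<z<1$, the derivative is $2a_i^2-(y-z)(2y-1)$. For $y\ge z$, the subtracted term is at least $a_i(1-2\xi)$. For $y<z$, it is at least $-a_i$, and $a_i\le\xi$. Either way it is at least $a_i-2\xi$.

This proves the claim. Optimality now gives
$$0\le2R_{nj}(\hat f_j)-\rho+2\xi+\lambda_2\sum_k\|\hat\Gamma_{jk}\|\le2V_j+2\xi-\rho.\qquad\square$$

**Lemma A.3.** *If two different groups contain $Q$-dictionaries, then $F\le2\mu\sqrt{QLp}$.*

*Proof.* Call these groups $G_1$ and $G_2$. Let the nodes of $G_1$ interpolate their responses using $G_2$, and let all other nodes use $G_1$. Every loss is zero.

A gate used by $m$ nodes and set to $t$ costs at most $\lambda_1t+\lambda_2mQ/t$, including its columns. The best $t$ gives $2\mu\sqrt{mQ}$. Set unused gates to zero. Subadditivity of the square root and Cauchy–Schwarz give
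$$F\le2\mu\sum_l\sqrt{Q|G_l|}\le2\mu\sqrt{QLp}.\qquad\square$$

**Lemma A.4.**

1. *Suppose the $n$ observations of some $r$ variables have pairwise $\ell_1$ distances at least $ar$. Let the architecture be wide, with at least $2nr$ units in its first ReLU layer if these variables are not binary. Then they form a $(2\sqrt r/a)$-dictionary.*
2. *For any architecture, $m\ge C_1n$ independent fair bits form a $2\sqrt n$-dictionary with probability at least $1-2e^{-n}$. Here $C_1$ is absolute.*

*Proof.* 1: Use the first $r$ coordinate vectors, multiplied by $2/(a\sqrt r)$, as the vectors $W_k$. Their total norm is $2\sqrt r/a$. They map the observations to points $u_i\in\mathbb R^r$ at pairwise $\ell_1$ distance at least $2\sqrt r$. Ignoring any further input coordinates, set
$$g(u)=\sum_{i=1}^n\varrho\big(y_i-\|u-u_i\|_1/\sqrt r\big).$$
The summands are nonnegative and 1-Lipschitz, and they are positive on disjoint sets. Hence $g$ is their maximum, so it is 1-Lipschitz, and $g(u_i)=y_i$.

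The first ReLU layer computes the absolute values with $2nr$ units, or with $4r$ units if each coordinate of the $u_i$ takes two values. The second computes the $n$ summands. Further layers pass on the nonnegative sum.

2: Let $Z$ be the $n\times m$ matrix with entries $2x_{ik}-1$. By [10, Theorem 4.6.1], its smallest singular value is at least $\sqrt m-C(\sqrt n+t)$ with probability at least $1-2e^{-t^2}$. For $t=\sqrt n$ and large $C_1$, this is at least $\sqrt m/2$.

The least-norm solution of $Zc=y-\frac12\mathbf 1$ then has $\|c\|_1\le\sqrt m\|c\|\le\sqrt n$. Take $W_k=2c_k(1,0,\dots,0)^\top$ and $b=1/2-\sum_kc_k$. Use $g(u)=\varrho(u_1+b)$, or $g(u)=u_1+b$ if there is no ReLU layer. $\square$

**Lemma A.5.** *For the architecture of Theorem 3.5(1), any 1-Lipschitz function on at most $2^s$ points of $\mathbb R^w$ extends to a member of $\mathcal G$.*

*Proof.* Let the points and values be $(u_i,y_i)$. Put $v_{ii}=0$ and $v_{ii'}=(y_{i'}-y_i)(u_{i'}-u_i)/\|u_{i'}-u_i\|^2$ for $i'\ne i$. These vectors have norm at most one, so
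$$g(u)=\min_i\max_{i'}\{y_i+\langle v_{ii'},u-u_i\rangle\}$$
is 1-Lipschitz. At $u_k$, every inner maximum is at least $y_k$, as seen by taking $i'=k$. The one with $i=k$ equals $y_k$, so $g$ interpolates.

The formula needs $2s$ rounds of pairwise maxima or minima. Each takes three units, since $\max(a,b)=\varrho(a-b)+\varrho(b)-\varrho(-b)$. Further layers implement the identity with two units. $\square$

In both cases of Theorem 3.5, $h_j$ is therefore represented exactly with $\|W_{jk}\|\le1$ on $\mathcal A_j$ and $W_{jk}=0$ elsewhere. In case 1, use coordinate vectors and Lemma A.5. In case 2, use the coefficients of $h_j$.

**Lemma A.6.** *In either case of Theorem 3.5, consider a minimizer of*
$$\sum_jR_{nj}(f_j)+t\sum_{l<l'}|\theta_{ll'}|+t\sum_{j\ne k}\omega_{jk}\|\Gamma_{jk}\|, \tag{4}$$
*where $t>0$, $\omega_{jk}\in(0,\infty]$, and $\omega_{jk}\le\bar\omega$ for $k\in\mathcal A_j$. Then, for every $j$,*
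$$R_{nj}(f_j)+t\sum_k\omega_{jk}\|\Gamma_{jk}\|\le R_{nj}(h_j)+st(1+\bar\omega).$$

*Proof.* At most $s$ gates carry true edges of node $j$. Whenever such a gate has absolute value below one, multiply the columns using it by its old value, and set the gate to one. This preserves every $f_{j'}$, increases no column penalty, and adds at most $st$ to the gate penalty.

Now replace node $j$ by the exact representation of $h_j$, whose column penalty is at most $st\bar\omega$. Comparing objectives proves the claim. $\square$

**Lemma A.7.** *Under Assumption 3.4, let $T\supseteq\mathcal A_j$ with $j\notin T$. For any function $f$, some assignment $z$ of the variables outside $T\cup\{j\}$ satisfies*
$$\max_{a\in\{0,1\}^T}|f(a,z)-h_j(a)|^2\le\delta^{-|T|}\big(R_j(f)-R_j(h_j)\big).$$

*Proof.* Given any set of other variables, each bit takes each value with probability at least $\delta$. The chain rule gives $\mathbb P(X_T=a\mid z)\ge\delta^{|T|}$. Hence
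$$R_j(f)-R_j(h_j)=\mathbb E(f-h_j)^2\ge\delta^{|T|}\,\mathbb E_z\max_a|f(a,z)-h_j(a)|^2.\qquad\square$$

### A.3.2 Proof of Theorem 3.2

An edge selected in the second stage is also present in the first, so it suffices to study (2).

1: Orient each of the $N$ scattered edges as $(j,k)$ with $\hat W_{jk}\ne0$. Write $\theta$ for its gate. Lemma A.2 with $\xi=0$ gives
$$V_j+\lambda_1|\theta|\ge\frac{\lambda_2}{4|\theta|}+\lambda_1|\theta|\ge\mu. \tag{5}$$
The nodes $j$ are distinct, and so are the gates. Summing gives $F\ge N\mu$, and Lemma A.3 finishes the proof.

2: Let $m=p/L$. For each group define
$$\pi_l=\lambda_2/\max_{l'}|\hat\theta_{ll'}|,\qquad b_l=\min(1,\pi_l),$$
where the maximum includes $\hat\theta_{ll}=1$. We first show that
$$b_l/25\le V_j\le Qb_l\qquad\text{for all }j\in G_l. \tag{6}$$

The constant fit $1/2$ gives $V_j\le1/4$. The group attaining the maximum contains a dictionary that avoids $j$, and interpolating through it gives $V_j\le Q\pi_l$. This proves the upper bound.

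For the lower bound, put $S_j=\sum_k\|\hat W_{jk}\|$. The penalty of node $j$ is at least $\pi_lS_j$, which suffices if $S_j\ge2/5$. Otherwise, the fitted values lie in an interval of length $2/5$, so their sample standard deviation is at most $1/5$. The responses have sample standard deviation at least $2/5$. Hence $R_{nj}(\hat f_j)\ge1/25$, proving (6).

Every nonzero gate carries a nonzero column, since otherwise closing it would reduce (2). Assign the gate to the group of a node owning such a column, and let $D_l\le L$ be the number assigned to group $l$. By Lemma A.2 and (6), each of these gates has penalty at least $\mu^2/(4Qb_l)$. Therefore
$$F\ge\sum_l\Big(\frac{mb_l}{25}+\frac{D_l\mu^2}{4Qb_l}\Big)\ge\frac\mu5\sqrt{\frac mQ}\sum_l\sqrt{D_l}.$$
Lemma A.3 gives $F\le2\mu L\sqrt{mQ}$, so $\sum_l\sqrt{D_l}\le10QL$. Finally, $\sum_lD_l\le\sqrt L\sum_l\sqrt{D_l}$. This completes the proof.

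### A.3.3 Proof of Theorem 3.3

By Hoeffding's inequality, two observations of $r$ independent fair bits differ in fewer than $r/4$ places with probability at most $e^{-r/8}\le n^{-3}$. A union bound and Lemma A.4 show that, for a wide architecture, these bits form an $8\sqrt r$-dictionary with probability at least $1-1/(2n)$.

For $p\ge450$, the law $P_p$ has $K(K-1)/2\ge p/5$ true edges and $L=K+2\le\sqrt p$ groups. Each added group has at least $p/4$ variables. If both contain $Q$-dictionaries, Theorem 3.2 gives
$$\text{recall}\le\frac{2\sqrt{QLp}}{p/5}\le10\,(Q^2/p)^{1/4}. \tag{7}$$

For part 1, the claim is trivial if $p<4r$. Otherwise, apply (7) with $Q=8\sqrt r$. For part 2, the claim is trivial if $p<4C_1n$ and $C$ is large. Otherwise, apply (7) with $Q=2\sqrt n$.

For part 3, the claim is trivial if $L-1<2r$. Otherwise, each group contains two disjoint sets of $r$ independent fair bits. The hypotheses of Theorem 3.2(2) then hold with $Q=8\sqrt r$, except with probability at most $L/n+2pe^{-0.18n}=O(n^{-1/2})$. All $L(L-1)/2$ high-level edges are true, so recall is at most $40Q/\sqrt L\le320(r^2/p)^{1/4}$.

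None of these events depends on the tuning. This completes the proof.

### A.3.4 Proof of Theorem 3.5

For a $[0,1]$-valued class of pseudo-dimension $d$, Theorems 17.1 and 18.4 of [2] give
$$\mathbb P\Big(\sup_f|R_{nj}(f)-R_j(f)|>\varepsilon\Big)\le4e(d+1)(32e/\varepsilon)^de^{-n\varepsilon^2/32}.$$
Take $\varepsilon=C_0\sqrt{d\log n/n}$ with $C_0$ large. Since $p\le n$, with probability at least $1-1/n$ all deviations are at most $\varepsilon$, for all $j$. We work on this event.

In case 2 we have $d\le p$. In both cases, increasing $C$ makes $\varepsilon$ smaller than any required constant. Constants in $O(\cdot)$ below depend only on $s,\delta,\kappa,\gamma$.

Set $\lambda_1=\lambda_2=\mu$, with $\mu=\varepsilon^{2/3}$ in case 1 and $\mu=\varepsilon$ in case 2.

**True columns in the first stage.** Lemma A.6 gives
$$R_j(\hat f_j)-R_j(h_j)+\mu\sum_k\|\hat\Gamma_{jk}\|\le2\varepsilon+2s\mu\le(2s+2)\mu. \tag{8}$$
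Put $\Delta=\delta^{-(s+1)/2}\sqrt{(2s+2)\mu}$. We may assume $\Delta<\min(\kappa/4,\delta)$.

By Lemma A.7, after freezing the variables outside $\mathcal A_j$, the function $\hat f_j$ is uniformly within $\Delta$ of $h_j$. Flipping coordinate $k$ changes $\hat f_j$ by at most $\|\hat W_{jk}\|$. Together with (8), this gives
$$\|\hat W_{jk}\|\ge\kappa/2,\qquad|\hat\theta_{C_jC_k}|\ge\kappa/(4s+4)\qquad(k\in\mathcal A_j). \tag{9}$$

**Null columns in case 1.** Let $U$ be the matrix with columns $\hat W_{jk}$, $k\in\mathcal A_j$. The same freezing gives
$$|h_j(a)-h_j(a')|\le\|U(a-a')\|+2\Delta$$
for binary $a,a'$. Since $w\ge s$, we can choose $U'$ of the same shape as $U$ with
$$U'^\top U'=(1+\Delta)(U^\top U+4\Delta I).$$
For $a\ne a'$ we have $\|a-a'\|\ge1$. Also $(t+2\Delta)^2\le(1+\Delta)(t^2+4\Delta)$ for all real $t$. Hence $|h_j(a)-h_j(a')|\le\|U'(a-a')\|$, and Lemma A.5 represents $h_j$ exactly with the columns of $U'$. Their norms satisfy
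$$\|U'_k\|\le\|U_k\|+\Delta\|U_k\|+4\Delta/\|U_k\|.$$

Hold the gates fixed and replace node $j$ by this representation. By (8) and (9), the penalty on its true columns rises by at most $O(\mu\Delta)$. Its empirical loss rises by at most $2\varepsilon$, because $h_j$ minimizes $R_j$. Optimality gives
$$\sum_{k\notin\mathcal A_j}\|\hat\Gamma_{jk}\|\le2\varepsilon/\mu+O(\Delta)=O(\varepsilon^{1/3}).$$

Multiplying a gate by $t$ and dividing its columns by $t$ preserves all losses. Optimality at $t=1$ shows that the absolute value of a nonzero penalized gate equals the total norm of its columns. By (8), this is at most $(2s+2)p$. Every null column therefore satisfies $\|\hat W_{jk}\|\le\tau$, with $\tau=O(p\varepsilon^{1/3})$.

**Null columns in case 2.** Write $\hat g_j(u)=vu+b$. If node $j$ has a nonzero column, then $|v|=1$. Otherwise, shrinking its columns and enlarging $|v|$ would reduce the penalty without changing the fit.

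For $k\notin\mathcal A_j$, apply Lemma A.7 with $T=\mathcal A_j\cup\{k\}$. Since $\Delta<\delta$, clipping is inactive on the resulting slice. Flipping coordinate $k$ leaves $h_j$ unchanged, so $|\hat W_{jk}|\le\tau$, with $\tau=2\Delta=O(\sqrt\varepsilon)$.

In both cases, the sample size condition makes $p\tau^\gamma$ smaller than any required constant.

**The second stage.** Take
$$\zeta_1=\zeta_2=\zeta=\frac{\delta^s\kappa^2}{32s(1+(2/\kappa)^\gamma)}.$$
If a first-stage gate is zero, so are its columns, and that block stays zero. On every other block, substitute $\theta'=\theta/|\hat\theta|^\gamma$ and $\Gamma'=|\hat\theta|^\gamma\Gamma$. This preserves $W$ and turns (3) into (4), with $t=\zeta$ and $\omega_{jk}=\|\hat W_{jk}\|^{-\gamma}$.

By (9) and Lemma A.6,
$$R_j(\tilde f_j)-R_j(h_j)\le2\varepsilon+\delta^s\kappa^2/32\le\delta^s\kappa^2/16.$$
Lemma A.7 then gives $\|\tilde W_{jk}\|\ge\kappa/2$ for $k\in\mathcal A_j$. All true edges at both levels are thus selected.

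Comparison with the constant fits $1/2$ shows that every gate satisfies $|\theta'|\le p/(4\zeta)$. The loss is 2-Lipschitz in the fitted value. Deleting a null column therefore raises it by at most $p\|\Gamma'_{jk}\|/(2\zeta)$, while the penalty falls by at least $\zeta\tau^{-\gamma}\|\Gamma'_{jk}\|$. Once $p\tau^\gamma<2\zeta^2$, every null column must vanish. A gate with no remaining column vanishes as well. This completes the proof.

### A.3.5 Proof of Proposition 4.1

We first show that $|R_{nj}-R_j|\to0$ in probability, uniformly over $j$ and over networks with $S_W:=\sum_k\|W_k\|\le3$. Choose integers $q\to\infty$ with $2^q+q\log p=o(n)$.

If $S_W>0$, draw $q$ independent indices $k_1,\dots,k_q$ with probabilities $\|W_k\|/S_W$, and set
$$W'x=\frac{S_W}q\sum_{t=1}^q\frac{W_{k_t}x_{k_t}}{\|W_{k_t}\|}.$$
If $S_W=0$, take $W'=0$. Then $\mathbb E\|W'x-Wx\|^2\le9/q$ for every $x$. For some draw, the population and sample means of $\|W'x-Wx\|$ therefore sum to at most $6/\sqrt q$.

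The network using $W'$ depends on at most $q$ variables. Consequently, $|R_{nj}-R_j|$ is at most $12/\sqrt q$ plus the largest total variation distance between the sample and population marginals on $q+1$ variables. That distance tends to zero in probability, by Hoeffding's inequality and a union bound over at most $p^{q+1}2^{2^{q+1}}$ events.

Now let $j$ have partner $k$, and put $t=\|W_{jk}\|$. The other variables are independent of $(X_j,X_k)$. Averaging over them gives
$$R_j(f)\ge\tfrac3{16}+\tfrac14\varrho(\tfrac12-t)^2.$$
For $t\le1/2$, equality holds for $f=\frac12+t(X_k-\frac12)$, which every architecture represents. After adding $t/8$, the right side has its unique minimum at $t=1/4$. For an isolated node, $R_j(f)\ge1/4$, with equality for the constant $1/2$.

Comparison with that constant gives $\sum_k\|\hat W_{jk}\|\le2$. Uniform convergence now shows that first-stage true columns have norm $1/4+o_P(1)$ and null columns have norm $o_P(1)$, uniformly over nodes.

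In the second stage, the penalty coefficients of all null columns exceed 2 with probability tending to one. These columns then vanish by the deletion argument. The coefficients of the true columns tend to $1/8$, so their norms are eventually at most 3. The same minimization shows that these norms tend to $1/4$. This completes the proof.

### A.3.6 Proof of Proposition A.1

In place of (5), the two bounds of Lemma A.2 give
$$V_j+\lambda_1|\theta|\ge\mu-\xi,\qquad V_j+\lambda_1|\theta|\ge\frac{\lambda_2^2}{4\theta^2}+\lambda_1|\theta|\ge3\Big(\frac{\mu^4}{16}\Big)^{1/3}\ge\mu^{4/3}.$$
Summing over the scattered edges and applying Lemma A.3 proves the first claim.

For part 1, each $B_j$ is determined by $X_j$, so the graph is that of $P_p$. Differing bits produce coordinates at distance at least $1/2$. On the separation event of Section A.3.3, Lemma A.4 applies with $a=1/8$, giving $Q=16\sqrt r$. Since $\mu-\xi\ge\mu/2$, bound (7) holds with an extra factor of two.

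For part 2, two independent uniform variables have mean distance $1/3$. Hoeffding's inequality gives separation with $a=1/12$, again with failure probability at most $e^{-r/8}$ per pair of observations. Thus $Q=24\sqrt r$, and (7) holds with an extra factor $\mu^{-1/3}$. This completes the proof.
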